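\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mab}{M_{\alpha,\beta}}
\newcommand{\go}{\rightsquigarrow}

\title{Reaching flocks and mills with weak controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider self-propelled agents in the plane, each driven by a control of size at most $M$, which interact through a $C^2$-bounded radial potential with decaying force. Carrillo, Kalise, Rossi and Tr\'elat showed that any flock or mill can be approached when $M$ exceeds both the maximal propulsion $\Mab$ and the maximal pair force $M_F$. We prove that every flock and every mill ring is reached exactly, from any initial state and for any number of agents, when $M$ exceeds any one of $M_F$, $\max(\Mab,\frac23M_F)$ and $2(M_F^2+c^2L)/\Mab$. Here $c$ is the cruise speed and $L$ bounds the Hessian of the potential. Thus, for fixed potential and cruise speed, the required amplitude tends to zero as the propulsion grows, whereas the known bound tends to infinity. The main tool is a small feedback which creates an invariant manifold carrying a finite invariant measure. For two agents, we show that the order $1/\Mab$ is optimal whenever a mill ring satisfies an explicit stability condition.
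\end{abstract}

\section{Introduction}\label{intro}

This paper is about the size of the controls needed to organize $N\geq2$ agents obeying
\begin{equation}\label{syst}
\dot x_i=v_i,\qquad \dot v_i=f(v_i)-F_i(x)+u_i,\qquad x_i,v_i,u_i\in\R^2,
\end{equation}
where, for given $\alpha,\beta>0$,
$$
f(v)=(\alpha-\beta|v|^2)v,\qquad F_i(x)=\frac1N\sum_{j\neq i}\nabla W(x_i-x_j).
$$
We write $\|u\|=\max_i|u_i|$ on $(\R^2)^N$. Controls are measurable functions of time with $\|u(t)\|\leq M$. We work with the bounded potentials of \cite[Theorem 1]{CKRT}:
\begin{itemize}
\item[\bf(U)] $W(x)=U(|x|)$ is of class $C^2$ on $\R^2$, the functions $U,U',U''$ are bounded, and $U'(r)\to0$ as $r\to+\infty$.
\end{itemize}
The relevant constants are
$$
c=\sqrt{\frac\alpha\beta},\qquad \Mab=\max_{s\geq0}(\alpha s-\beta s^3)=\sqrt{\frac{4\alpha^3}{27\beta}},
$$
$$
M_F=\sup|U'|,\qquad L=\sup|U''|.
$$
Clearly $\|F\|\leq\frac{N-1}NM_F$. Since $U'(0)=0$, the Hessian $D^2W$ has operator norm at most $L$.

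The uncontrolled model goes back to \cite{Levine,Dorsogna}. It is known for two families of solutions, whose stability is studied in \cite{ABCV,CHM}. A \emph{flock} is a solution with $u=0$ of the form $x_i^*(t)=\bar x_i+t\bar v$ with $|\bar v|=c$, so that $F(\bar x)=0$. A \emph{mill} is a solution with $u=0$ which rotates rigidly about a point, at a constant nonzero angular velocity. It is a \emph{mill ring} if the agents are the vertices of a regular $N$-gon centered at that point. The forces are then radial, hence all speeds equal $c$.

Carrillo, Kalise, Rossi and Tr\'elat \cite[Theorem 1]{CKRT} gave two conditions for controllability. If $M>\Mab$, every state can be steered close to a flock whose velocity is prescribed, but whose shape is not. If
\begin{equation}\label{old}
M>\max(\Mab,M_F),
\end{equation}
every state can be steered close to any flock or mill. Their strategy starts by stopping the swarm, which explains why the control has to overcome the propulsion. They point out that some lower bound on $M$ should be unavoidable, since a stable mill may act as a black hole in the sense of \cite{PPT}. We know of no later improvement of these conditions. Recent work on related problems concerns first-order systems with singular kernels and no amplitude constraint \cite{MNR}, or the optimal steering of noisy kinetic swarms \cite{EHNCH}.

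We show that \eqref{old} can be weakened considerably, and that strong self-propulsion in fact makes flocks and mill rings \emph{easier} to reach. For fixed $U$ and $c$, both conditions of \cite{CKRT} grow like $\alpha$, while we obtain a sufficient condition of order $1/\alpha$, uniformly in $N$.

Two known ideas underlie the proof. The first is that a recurrent drift allows for controllability with small controls. It is due to Lobry \cite{Lobry} and Bonnard \cite{Bonnard}, and Sarychev \cite{Sarychev} combined it with a weak confining feedback for Hamiltonian chains. The second concerns the limit $\alpha\to+\infty$, in which speeds are frozen \cite{BC}. Following \cite{AP}, Pikovsky \cite{Pikovsky} observed that this limit is conservative for identical agents, because its divergence is a multiple of the time derivative of the potential energy. For finite $\alpha$, however, \eqref{syst} is dissipative. The new point is that an explicit feedback of size $O(1/\alpha)$ makes it exactly conservative on a manifold which contains all flocks and mill rings, and which can be reached from everywhere.

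Section \ref{main} states the results and outlines the strategies. Section \ref{tools} gathers general tools and discusses feedback laws. Sections \ref{proof1}, \ref{proof2} and \ref{proof3} contain the proofs of the three theorems.

\section{Main results}\label{main}

Assumption (U) is in force in all three theorems.

\begin{definition}
A flock or mill $x^*$ is \emph{globally reachable} if, for every initial state, there are $T>0$ and a control with $\|u\|\leq M$ such that $x(t)=x^*(t)$ for all $t\geq T$.
\end{definition}

\subsection{First main result: control by recurrence}

\begin{theorem}\label{thm1}
Set $M_R=\dfrac{M_F^2+c^2L}{\Mab}$.
\begin{enumerate}
\item Every flock and every mill ring is globally reachable if
\begin{equation}\label{new}
M>\min\Big(\frac{N-1}{N}M_F,\ 2M_R\Big).
\end{equation}
\item Assume that $M_F\leq\frac12\Mab$ and $M>M_R$. Then every flock is globally reachable, and so is every mill in which all speeds are at least $c/\sqrt3$. If moreover $M<\Mab-M_F$, no other mill is globally reachable.
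\end{enumerate}
\end{theorem}

\begin{remark}[Size of the gain]
Condition \eqref{new} is always strictly weaker than \eqref{old}. For $M_F=L=1$ and $\alpha=\beta=100$, the results of \cite{CKRT} require $M>38$, even for an unspecified flock. By the second statement, $M=0.052$ is enough for all flocks and mill rings.
\end{remark}

The strategy never stops the swarm. It has four steps.

\paragraph{Step 1: reaching cruise speeds} Slow agents are pushed away from rest, until all speeds are close to $c$.

\paragraph{Step 2: reaching the balance manifold} Controls parallel to the velocities bring the state to a manifold $\Sigma$ on which the propulsion of each agent balances the force along its direction of motion.

\paragraph{Step 3: controllability on $\Sigma$} A small feedback makes $\Sigma$ invariant and preserves a finite measure on it. Poincar\'e recurrence then connects any two points of $\Sigma$.

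\paragraph{Step 4: reaching flocks and mills} All the targets lie on $\Sigma$.

\subsection{Second main result: strong interactions}

When $M_F$ is large, a different strategy lowers its coefficient in \eqref{old}. Set
$$
\kappa_N=\min\Big(\frac{N-1}N,\frac{N+1}{2N}\Big),\qquad M_0=\max(\Mab,\kappa_NM_F).
$$
Note that $\kappa_2=\frac12$, that $\kappa_N\leq\frac23$, and that $\kappa_N\to\frac12$ as $N\to+\infty$.

\begin{theorem}\label{thm2}
The following targets are globally reachable:
\begin{enumerate}
\item every flock, if $M>M_0$;
\item every mill ring, if $M>\max(M_0,\frac2\pi M_F)$;
\item any mill $x^*$, if $M>M_0+\|F(x^*(0))\|$ or if $M>\max(\Mab,\frac{N-1}NM_F)$.
\end{enumerate}
In particular, $M>\max(\Mab,\frac23M_F)$ suffices for all flocks and mill rings.
\end{theorem}

\paragraph{Step 1: stopping the swarm} This step is taken from \cite{CKRT}.

\paragraph{Step 2: changing shape while drifting} The control only has to cancel the forces up to a vector common to all agents, which makes the whole group drift. Dismantling the swarm and rebuilding it, one agent at a time, then costs about $M_F/2$.

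\paragraph{Step 3: accelerating} Flocks and mills are accelerated at fixed shape. Mill rings can also be entered along their tangent lines.

\subsection{Optimality for two agents}

\begin{theorem}\label{thm3}
Let $N=2$.
\begin{enumerate}
\item Let $\alpha=\beta$, and let $R>0$ satisfy $U'(2R)=2/R$ and $U''(2R)+R^{-2}>0$. There is $\delta>0$, depending only on $U$ and $R$, with the following property. If $\alpha\geq1/\delta$ and $M\leq\delta^2/\alpha$, then every controlled trajectory starting on a mill ring of radius $R$ satisfies $|v_1-v_2|\geq1$ for all $t\geq0$.
\item For any $\alpha,\beta,A>0$ and $0<M<\frac A2-\Mab$, there are a potential satisfying {\rm(U)} with $M_F=A$ and two flocks such that no controlled trajectory starting on the first one approaches the second one.
\end{enumerate}
\end{theorem}

The first statement applies, for instance, with $R=1$ and $U(r)=r^2/2$ on $[0,3]$. Together with Theorem \ref{thm1}, it shows that for such systems the critical amplitude is exactly of order $1/\alpha$ as $\alpha\to+\infty$, whether one wants to approach some flock or to reach all of them. The second statement, with $A$ large, shows that $\kappa_2=\frac12$ cannot be decreased.

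\section{Reachability, recurrence and feedback}\label{tools}

For states $z,z'\in\R^{4N}$, we write $z\go z'$ if some control with $\operatorname{ess\,sup}\|u\|<M$ steers $z$ to $z'$ in a positive time. This relation is transitive. Any curve $x$ with Lipschitz derivative solves \eqref{syst} for the control
\begin{equation}\label{flat}
u_i=\ddot x_i-f(\dot x_i)+F_i(x).
\end{equation}

\begin{lemma}\label{l-open}
The set of pairs $(z,z')$ with $z\go z'$ is open. Moreover, let $x^*$ be a flock or a mill, and $z^*=(x^*,\dot x^*)$. If $z^*(0)$ lies in the closure of $\{z':z\go z'\}$ for every $z$, then $x^*$ is globally reachable.
\end{lemma}

\begin{proof}
A small change of the endpoints of a trajectory is achieved by adding to $x$ a cubic polynomial in $t$ with small coefficients. By \eqref{flat}, the control changes by a uniformly small amount. This proves openness.

Since $z^*(0)\go z^*(1)$, openness and transitivity give $z\go z^*(1)$, in some time $T_1$. Continue with $x(t)=x^*(t+d(t))$, where the smooth function $d$ equals $1-T_1$ near $t=T_1$ and vanishes for large $t$. As $\dot x^*$ and $\ddot x^*$ are bounded, the control \eqref{flat} is $O(|\dot d|+|\ddot d|)$. It is admissible if $d$ varies slowly enough.
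\end{proof}

The next lemma is the argument of \cite{Lobry,Bonnard}, with openness in place of the Lie bracket condition.

\begin{lemma}\label{l-rec}
Let $(\varphi_t)_{t\in\R}$ be a smooth flow on a connected manifold $Y$, preserving a finite measure with positive density. Let $\iota:Y\to\R^{4N}$ be continuous and satisfy $\iota(y)\go\iota(\varphi_ty)$ for all $y\in Y$ and $t>0$. Then $\iota(y)\go\iota(y')$ for all $y,y'\in Y$.
\end{lemma}

\begin{proof}
By Lemma \ref{l-open}, each $y$ has a neighborhood $O$ such that $\iota(y)\go\iota(\varphi_1y')$ and $\iota(\varphi_{-1}y')\go\iota(y)$ for all $y'\in O$. The Poincar\'e recurrence theorem gives $y'\in O$ and $t>2$ with $\varphi_ty'\in O$. Hence
$$
\iota(y)\go\iota(\varphi_1y')\go\iota(\varphi_{t-1}y')\go\iota(y).
$$
Mutual reachability is therefore an equivalence relation on $Y$. Its classes are open by Lemma \ref{l-open}, so there is only one class.
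\end{proof}

\begin{remark}[Feedback laws]
Every globally reachable target can also be stabilized by feedback. The law
$$
u_i=\ddot x_i^*-f(v_i)+F_i(x)-(x_i-x_i^*)-2(v_i-\dot x_i^*)
$$
is admissible near the target and makes the error decay exponentially. In the frame translating or rotating with $x^*$, the system is autonomous, the constraint is unchanged, and the target is an equilibrium. This equilibrium is thus globally asymptotically controllable: all states can be driven to it, and nearby states can be so driven while staying nearby. By the main theorem of \cite{CLSS}, a locally Lipschitz system with compact control set and with this property admits a possibly discontinuous feedback which is globally stabilizing in the sample-and-hold sense.
\end{remark}

\paragraph{Normalization} The curve $\frac\alpha c\,x(t/\alpha)$ solves \eqref{syst} with $\alpha=\beta=1$ and with the potential $c^{-2}W(c\,\cdot/\alpha)$. This change divides each of $M,M_F,\Mab,M_R$ by $\alpha c$. In Sections \ref{proof1} and \ref{proof2} we therefore take $\alpha=\beta=c=1$, so that $\Mab=2/(3\sqrt3)$. We set
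$$
g(s)=s-s^3,\qquad \mathcal W(x)=\frac1{2N}\sum_{i\neq j}W(x_i-x_j),
$$
and note that $\nabla_{x_i}\mathcal W=F_i$ whenever $W$ is even.

\section{Proof of Theorem \ref{thm1}}\label{proof1}

Let $J=[\frac78,\frac{11}{10}]$. Direct evaluation gives
\begin{equation}\label{gbounds}
g\geq0.205\ \text{ on }[\tfrac14,\tfrac78],\qquad g\leq-0.23\ \text{ on }[\tfrac{11}{10},+\infty),\qquad g'\leq-\tfrac54\ \text{ on }J.
\end{equation}
Let $\sigma$ be the inverse of the restriction of $g$ to $[1/\sqrt3,+\infty)$. On $[-\frac15,\frac15]$ it is smooth, takes values in $J$, and satisfies $|\sigma'|\leq\frac45$ and $|\sigma'/\sigma|\leq1$.

Suppose that $|\nabla W|\leq\frac15$. For $(x,\theta)\in Y=\R^{2N}\times(\R/2\pi\mathbb Z)^N$, set
$$
e_i=(\cos\theta_i,\sin\theta_i),\qquad e_i^\perp=(-\sin\theta_i,\cos\theta_i),\qquad s_i=\sigma(F_i(x)\cdot e_i),
$$
and $\iota(x,\theta)=(x,s_1e_1,\ldots,s_Ne_N)$. The \emph{balance manifold} is $\Sigma=\iota(Y)$. (The first-order approximation of $s_i$ appears in \cite{Pikovsky}.) Along any curve in $Y$,
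\begin{equation}\label{sdot}
|\dot s_i|\leq\tfrac45\big(|\dot F_i|+|F_i|\,|\dot\theta_i|\big),
\end{equation}
where $\dot F_i=\frac{d}{dt}F_i(x(t))$. Steps 1 to 3 prove the following statement, which needs neither radial symmetry nor decay.

\begin{proposition}\label{prop}
Let $W\in C^\infty(\R^2)$ be even and bounded, with $|\nabla W|\leq\mu\leq\frac15$ and with $D^2W$ of operator norm at most $\lambda$. If $M>\frac52(\mu^2+\lambda)$, then $z\go z'$ for all $z\in\R^{4N}$ and $z'\in\Sigma$.
\end{proposition}

We fix $m$ with $\frac52(\mu^2+\lambda)<m<M$, and we will use that $|\dot F_i|\leq\lambda\max_j|v_i-v_j|$.

\subsection{Proof of Step 1}

When $u_i=0$ and $v_i\neq0$, the derivative of $|v_i|$ differs from $g(|v_i|)$ by at most $\frac15$. By \eqref{gbounds}, whatever the other agents do, the speed of an uncontrolled agent eventually becomes and remains smaller than $\frac{11}{10}$. If this speed is at least $\frac14$ at some time, then it enters $J$ in finite time and stays there.

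Apply $u=0$ for a positive time, long enough for all speeds to be smaller than $\frac{11}{10}$. By Lemma \ref{l-open}, we may perturb the final velocities so that, in addition, all the vectors $a_i=f(v_i)-F_i(x)$ are nonzero.

To each agent with $|v_i|<\frac14$, apply $u_i=ma_i/|a_i|$ until its speed equals $\frac14$, and $u_i=0$ afterwards. Leave the other agents uncontrolled. While $u_i$ is active,
$$
\dot a_i=Df(v_i)(a_i+u_i)-\dot F_i .
$$
The matrix $Df(v_i)$ is symmetric, with eigenvalues at least $1-3|v_i|^2\geq\frac{13}{16}$. Since $\lambda\leq\frac25m$, we get
$$
\frac{d}{dt}|a_i|\geq\frac{13}{16}m-\Big(\frac14+\frac{11}{10}\Big)\lambda\geq\frac m4 .
$$
Thus $a_i$ does not vanish and the feedback is well defined. As $|a_i|\leq1$ when $|v_i|\leq\frac14$, it is active for a finite time only. After a further finite time, all speeds belong to $J$.

\subsection{Proof of Step 2}

Write $v_i=|v_i|e_i$ and take $u_i=w_ie_i$ with $w_i\in\R$. Since $g(s_i)=F_i\cdot e_i$,
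$$
\frac d{dt}|v_i|=g(|v_i|)-g(s_i)+w_i,\qquad \dot\theta_i=-\frac{F_i\cdot e_i^\perp}{|v_i|}.
$$
In particular $\dot s_i$ is a smooth function of the state, which does not involve $w$. As long as all speeds are in $J$, \eqref{sdot} gives
$$
|\dot s_i|\leq\tfrac45\big(\tfrac{11}5\lambda+\tfrac87\mu^2\big)\leq2(\mu^2+\lambda)<m .
$$
Choose $w_i=-m\operatorname{sign}(|v_i|-s_i)$ until $|v_i|=s_i$, and $w_i=\dot s_i$ from then on. In the first phase $|v_i|$ moves towards $s_i\in J$, because $g$ decreases on $J$. Hence it stays in $J$, and its distance to $s_i$ decreases at rate at least $m-2(\mu^2+\lambda)$. In the second phase the equality $|v_i|=s_i$ persists, by uniqueness. The state therefore reaches $\Sigma$ in finite time, with $\|u\|\leq m$.

\subsection{Proof of Step 3}

Fix $\eps>0$ with $\frac52(\mu^2+\lambda+\eps)<M$, and define on $Y$
\begin{equation}\label{density}
\rho=\exp\Big(-\mathcal W(x)-\eps\sum_{j=1}^N\sqrt{1+|x_j|^2}\Big)\prod_{j=1}^N\frac1{s_j},\qquad G_i=\rho\,s_i .
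\end{equation}
The function $\rho$ is smooth, positive and integrable. Since $s_j$ depends only on $x$ and $\theta_j$, \emph{the function $G_i$ does not depend on $\theta_i$}. Consider the vector field on $Y$ given by
\begin{equation}\label{field}
\dot x_i=s_ie_i,\qquad \dot\theta_i=s_i\,e_i^\perp\cdot\nabla_{x_i}\log G_i .
\end{equation}
As $\partial_{\theta_i}e_i^\perp=-e_i$, we have for each $i$
$$
\operatorname{div}_{x_i}(\rho\,\dot x_i)+\partial_{\theta_i}(\rho\,\dot\theta_i)
=e_i\cdot\nabla_{x_i}G_i+\partial_{\theta_i}\big(e_i^\perp\cdot\nabla_{x_i}G_i\big)=0 .
$$
Moreover $\nabla_{x_i}\log G_i=-F_i-q_i$, where
$$
q_i=\frac{\eps\,x_i}{\sqrt{1+|x_i|^2}}-\frac1N\sum_{j\neq i}\frac{\sigma'(F_j\cdot e_j)}{\sigma(F_j\cdot e_j)}\,D^2W(x_j-x_i)e_j .
$$
Thus $|q_i|\leq\lambda+\eps$ and $|\dot\theta_i|\leq\frac{11}{10}(\mu+\lambda+\eps)$. The field \eqref{field} is smooth and bounded, so it is complete. By Liouville's theorem, its flow $\varphi_t$ preserves $\rho\,dx\,d\theta$.

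We now compute the control which realizes this flow. For $v_i=s_ie_i$ we have $\dot v_i=\dot s_ie_i+s_i\dot\theta_ie_i^\perp$ and $f(v_i)=(F_i\cdot e_i)e_i$. Formula \eqref{flat} gives
\begin{equation}\label{feedback}
u_i=\dot s_i\,e_i+\big((1-s_i^2)F_i\cdot e_i^\perp-s_i^2\,q_i\cdot e_i^\perp\big)e_i^\perp .
\end{equation}
By \eqref{sdot} and $\mu\leq\frac15$,
$$
|u_i\cdot e_i|\leq\tfrac45\big(\tfrac{11}5\lambda+\tfrac{11}{10}\mu(\mu+\lambda+\eps)\big)\leq2(\mu^2+\lambda+\eps).
$$
Since $|1-s_i^2|=|F_i\cdot e_i|/s_i\leq\frac87\mu$, we also have
$$
|u_i\cdot e_i^\perp|\leq\tfrac87\mu^2+\tfrac{121}{100}(\lambda+\eps)\leq\tfrac32(\mu^2+\lambda+\eps).
$$
Therefore $|u_i|\leq\frac52(\mu^2+\lambda+\eps)<M$, and Lemma \ref{l-rec} connects any two points of $\Sigma$. With Steps 1 and 2, this proves Proposition \ref{prop}.

\subsection{Proof of Step 4}

\paragraph{Second statement} Take $\mu=M_F\leq1/(3\sqrt3)<\frac15$ and $\lambda=L$. Choose $M'$ with
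$$
M>M'>M_R=\tfrac{3\sqrt3}2(\mu^2+\lambda)\geq\tfrac52(\mu^2+\lambda).
$$
Convolution with radial mollifiers gives potentials $W^n$ satisfying the assumptions of Proposition \ref{prop} with the same $\mu$ and $\lambda$. Their forces $F^n$ converge uniformly to $F$, so the associated maps $\iota^n$ converge to $\iota$. A trajectory for $W^n$ with control $u$ is a trajectory for $W$ with control $u+F-F^n$. Applying the proposition with the bound $M'$, we obtain $z\go\iota^n(y)$ for the original system, for all $z,y$ and all large $n$. Hence $\Sigma$ lies in the closure of $\{z':z\go z'\}$.

Along a flock or a mill the speeds are constant, so $g(|v_i|)=F_i\cdot v_i/|v_i|$ for each moving agent. If all speeds are at least $1/\sqrt3$, this says that the state belongs to $\Sigma$. Lemma \ref{l-open} shows that the target is globally reachable.

If $M<\Mab-M_F$, then $\frac d{dt}|v_i|\geq g(|v_i|)-M_F-M>0$ whenever $|v_i|$ is close to $1/\sqrt3$. An agent starting with speed $1$ thus never becomes slower than $1/\sqrt3$, and a mill containing a slower agent cannot even be approached.

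\paragraph{First statement} If $M>\frac{N-1}NM_F$, write $u=F(x)+w$ and apply Proposition \ref{prop} to the control $w$, with zero potential and with the bound $M-\frac{N-1}NM_F$. Every state with unit speeds can be reached, and Lemma \ref{l-open} applies. Otherwise \eqref{new} gives $2M_F^2/\Mab\leq2M_R<M\leq M_F$. Hence $M_F<\frac12\Mab$, and the second statement applies. \qed

\section{Proof of Theorem \ref{thm2}}\label{proof2}

In all cases $M>\Mab$. Below, $\eta>0$ is a parameter which can be taken as small as needed.

\subsection{Proof of Step 1}

We recall the argument of \cite{CKRT}, based on the method of Jurdjevic and Quinn \cite{JQ}. Fix $m\in(\Mab,M)$ and apply the Lipschitz feedback $u_i=-\min(2,m/|v_i|)\,v_i$. The energy $V=\frac12\sum_i|v_i|^2+\mathcal W$ satisfies
$$
\dot V\leq-\sum_i|v_i|\min(|v_i|,m-\Mab).
$$
Since $\mathcal W$ is bounded, $v$ is bounded, and then $\dot v$ is bounded and Lipschitz in time. Barbalat's lemma (a uniformly continuous function with a convergent integral tends to zero) gives first $v\to0$, and then $\dot v\to0$. Hence $F(x(t))\to0$. From a sufficiently late time, bring $v$ to zero linearly in unit time; by \eqref{flat} this needs a small control. Thus, for every $z$, there is $x^0$ with
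\begin{equation}\label{rest}
z\go(x^0,0),\qquad\|F(x^0)\|\leq\eta .
\end{equation}

\subsection{Proof of Step 2}

Let $\chi(x)=\min_{a\in\R^2}\max_i|F_i(x)-a|$ be the radius of the smallest disc containing all the forces. It is a continuous function of $x$.

\begin{lemma}\label{l-path}
Let $\bar x\in\R^{2N}$, and let $D>\|\bar x\|$ be such that $|U'|\leq\eta$ on $[D,+\infty)$. There is a continuous path from $\bar x$ to the configuration $x^D$ given by $x^D_k=((N+1-k)D,0)$, along which
$$
\chi\leq\kappa_NM_F+\tfrac12\|F(\bar x)\|+\eta .
$$
\end{lemma}

\begin{proof}
For $k=1,\ldots,N$ in turn, move agent $k$ along the segment from $\bar x_k$ to $x_k^D$. During this move, each agent $j<k$ is at distance at least $D$ from all the others. Discard the interactions involving these agents, which changes each force by at most $\eta$.

The agents $j<k$ now feel no force. The agents $j\geq k$ feel forces of size at most $A=\frac{N-k}NM_F$. For $j>k$, the force is obtained from $F_j(\bar x)$ by removing $k$ terms and adding one, so its size is also at most $B=\|F(\bar x)\|+\frac{k+1}NM_F$. Thus all forces have size at most $B'=\min(A,B)$, except possibly the force $G$ on agent $k$. All of them, including $G$, lie within $\frac12(A+B')$ of the point $a=\frac{A-B'}{2A}G$ (take $a=0$ if $A=0$). Therefore
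$$
\chi\leq\frac{A+B}2+\eta=\frac{N+1}{2N}M_F+\frac12\|F(\bar x)\|+\eta .
$$
We conclude by noting that $\chi\leq\|F\|\leq\frac{N-1}NM_F$ as well.
\end{proof}

The next lemma is a variant, in a drifting frame, of the quasi-static deformations of \cite{CT,CKRT}.

\begin{lemma}\label{l-drift}
Assume that $M>\Mab+\|F(\bar x)\|$, and that $x^0$ and $\bar x$ are joined by a continuous path along which $\chi<M$. Then $(x^0,0)\go(\bar x,0)$.
\end{lemma}

\begin{proof}
We may take the path $\gamma:[0,1]\to\R^{2N}$ smooth, and constant near both ends. Since discs are convex, a partition of unity gives a continuous $a:[0,1]\to\R^2$ with $\max_{i,\tau}|F_i(\gamma(\tau))-a(\tau)|<M$. For $0\leq t\leq1/\eps$, set
$$
x_i(t)=\gamma_i(\eps t)+y(t),\qquad \ddot y=f(\dot y)-a(\eps t),\qquad y(0)=\dot y(0)=0 .
$$
Because of the cubic friction, $\dot y$ is bounded independently of $\eps$. By \eqref{flat},
$$
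u_i=F_i(\gamma)-a+\eps^2\gamma_i''+f(\dot y)-f(\dot y+\eps\gamma_i')=F_i(\gamma)-a+O(\eps),
$$
so $\sup\|u\|<M$ for small $\eps$. At time $1/\eps$, the agents form a translate of $\bar x$ and have a common velocity.

Now keep this shape with $u_i=F_i(\bar x)+w$, so that $\ddot y=f(\dot y)+w$. Choose $m'$ with $\Mab<m'<M-\|F(\bar x)\|$. The control $w=-m'\dot y/|\dot y|$ stops the group in finite time. A slow translation then brings it to rest at $\bar x$.
\end{proof}

We deduce that $z\go(\bar x,0)$ for every state $z$, provided that
\begin{equation}\label{either}
M>M_0+\|F(\bar x)\|\qquad\text{or}\qquad M>\max\big(\Mab,\tfrac{N-1}NM_F\big).
\end{equation}
Indeed, start with \eqref{rest}. In the first case, join both $x^0$ and $\bar x$ to the same $x^D$ by Lemma \ref{l-path}, and apply Lemma \ref{l-drift}. In the second case, move slowly along the segment from $x^0$ to $\bar x$, with a control arbitrarily close to $F(x)$.

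\subsection{Proof of Step 3}

Let $h$ solve $\ddot h=g(\dot h)+\eta$ with $\dot h(0)=0$. Then $\dot h$ increases and reaches $1$ at a finite time $T_\eta$. We choose $h(0)$ so that $h(T_\eta)=0$.

\paragraph{Flocks and general mills} Follow the curve $x(t)=x^*(h(t))$ on $[0,T_\eta]$. It joins $(x^*(h(0)),0)$ to $(x^*(0),\dot x^*(0))$. Using $F_i(x^*)=f(\dot x_i^*)-\ddot x_i^*$ and the identity $f(\tau v)=\tau^3f(v)+g(\tau)v$, we find
$$
u_i=(1-\dot h^3)f(\dot x_i^*)-(1-\dot h^2)\ddot x_i^*+\eta\,\dot x_i^* .
$$
Since $|\dot x_i^*|$ is constant, the vectors $f(\dot x_i^*)$ and $\ddot x_i^*$ are orthogonal. Hence $|u_i|\leq|F_i(x^*)|+\eta|\dot x_i^*|<M$ for small $\eta$. The quantity $\|F(x^*(t))\|$ is constant, and it vanishes for a flock. So the starting point is reachable by \eqref{either}, and Lemma \ref{l-open} gives the first and third statements.

\paragraph{Mill rings} Let $R$ be the radius of the ring, and set $\xi(\tau)=x^*(0)+\tau\dot x^*(0)$. This configuration is a regular $N$-gon of radius $\sqrt{R^2+\tau^2}$. Its forces are radial, and
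$$
\|F(\xi(\tau))\|\leq\frac{M_F}N\sum_{j=1}^{N-1}\sin\frac{\pi j}N=\frac{M_F}N\cot\frac\pi{2N}\leq\frac2\pi M_F<M .
$$
Choose $T>0$ such that $\|F(\xi(\tau))\|\leq\eta$ for $\tau\leq-T$. By \eqref{either}, we can reach $(\xi(h(0)-T),0)$. Next follow $\xi(h(t)-T)$ on $[0,T_\eta]$, which needs a control of size at most $2\eta$. Finally follow $\xi(\tau)$ for $-T\leq\tau\leq0$, with $u=F$. This leads to $(x^*(0),\dot x^*(0))$, and Lemma \ref{l-open} gives the second statement. \qed

\section{Proof of Theorem \ref{thm3}}\label{proof3}

We return to the original units. Write $x_1-x_2=2rn$ with $|n|=1$, and set $\phi(r)=\frac12U'(2r)$. Then $F_1=-F_2=\phi(r)n$.

\subsection{Proof of the first statement}

By assumption $\phi(R)=1/R$ and $k:=\phi'(R)+R^{-2}>0$. After a reflection, the mill turns counterclockwise. Write
$$
v_1=s_1(\sin\psi_1\,n+\cos\psi_1\,n^\perp),\qquad v_2=-s_2(\sin\psi_2\,n+\cos\psi_2\,n^\perp),
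$$
where now $s_i=|v_i|$. Initially $r=R$, $s_i=1$ and $\psi_i=0$. Near these values, the equations are
\begin{align*}
\dot r&=\tfrac12(s_1\sin\psi_1+s_2\sin\psi_2),\\
\dot s_i&=\alpha g(s_i)-\phi(r)\sin\psi_i+O(M),\\
\dot\psi_i&=\frac{s_1\cos\psi_1+s_2\cos\psi_2}{2r}-\frac{\phi(r)\cos\psi_i}{s_i}+O(M).
\end{align*}
Set $p=\frac12(\psi_1+\psi_2)$, $q=\frac12(\psi_1-\psi_2)$ and
$$
Q=\tfrac12\big(k(r-R)^2+p^2+q^2\big).
$$
We work on the maximal initial time interval on which $Q\leq\delta^2$. The symbols $O$ and $o$ refer to $\delta\to0$. They are uniform in time, in $\alpha\geq1/\delta$, and in the control with $\|u\|\leq M\leq\delta^2/\alpha$.

Since $\dot s_i=\alpha g(s_i)+O(\delta)$ and $g'(1)=-2$, comparison gives $s_i-1=O(\delta/\alpha)$. Then $\dot\psi_i=O(\delta)$. The function $\zeta_i=s_i-1+\psi_i/(2\alpha R)$ vanishes initially and satisfies $\dot\zeta_i=-2\alpha\zeta_i+O(\delta^2)$. Hence $\zeta_i=O(\delta^2/\alpha)$. Substituting, and writing $\nu=1/(\alpha R^2)=O(\delta)$, we obtain
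\begin{align*}
\dot r&=\sin p\cos q+O(\nu\delta^2),\\
\dot p&=\big(\tfrac1r-\phi(r)\big)\cos p\cos q-\nu p+O(\nu\delta^2),\\
\dot q&=\phi(r)\sin p\sin q-\tfrac\nu2q+O(\nu\delta^2).
\end{align*}
Let $\Phi(r)=\int_R^r\phi$. If the terms containing $\nu$ are dropped, this system has the two first integrals
$$
I_1=\Phi(r)-\log\frac rR-\log\cos p,\qquad I_2=\tfrac12e^{-2\Phi(r)}\sin^2q,
$$
as differentiation shows. Their sum $I$ is of class $C^2$, and its second-order Taylor polynomial at $(R,0,0)$ is $Q$. Consequently $I=Q+o(\delta^2)$ and
$$
\dot I=-\nu\big(p^2+\tfrac12q^2+o(\delta^2)\big),\qquad
\frac d{dt}\big((r-R)p\big)=p^2-k(r-R)^2+o(\delta^2).
$$
The function $H=I+\frac\nu2(r-R)p$ therefore satisfies
$$
H=Q+o(\delta^2),\qquad \dot H=-\nu\big(H+o(\delta^2)\big),\qquad H|_{t=0}=0 .
$$
It follows that $Q=o(\delta^2)$ on the whole interval. If $\delta$ is small enough, then $Q\leq\delta^2/2$ there, so the interval is $[0,+\infty)$. For such $\delta$, decreased if necessary, $|v_1-v_2|\geq s_1\cos\psi_1+s_2\cos\psi_2\geq1$ at all times.

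\subsection{Proof of the second statement}

Set $2\eta=\frac A2-\Mab-M>0$. Choose $S\geq c$ with $\beta S^3-\alpha S>M+A$, and set $R=S^2/\eta$. Take $U'$ smooth, with values in $[0,A]$, equal to $A$ on $[2R,4R]$ and supported in $[R,5R]$. Two agents with a common cruise velocity form a flock both when $r=0$ and when $r=3R$.

Start from the first flock. By the choice of $S$, the speeds never exceed $S$. For $r>0$, let $b_1=v_1\cdot n$ and $b_2=-v_2\cdot n$, so that $\dot r=\frac12(b_1+b_2)$. If $r\in[R,2R]$, then $|\dot n|\leq S/R$. If also $b_i\geq0$, then $(\alpha-\beta|v_i|^2)b_i\leq\Mab$, and thus
$$
\dot b_i\leq\Mab-\frac A2+M+\frac{S^2}R=-\eta .
$$
On any interval $[t_0,t_1]$ where $r\in[R,2R]$, we get $b_i(t)\leq\max(0,S-\eta(t-t_0))$. Hence $r(t_1)-r(t_0)\leq S^2/(2\eta)=R/2$. So $r$ never reaches $2R$, and the second flock cannot be approached. \qed

\section{Concluding remarks}

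To reach flocks and mill rings, the control does not have to overcome the self-propulsion. When the propulsion is strong, it only has to compensate the dissipation which separates \eqref{syst} from its conservative limit, and \eqref{feedback} does so explicitly.

Several questions remain. Our lower bounds are proved for two agents only, and the optimal amplitude for a given $N\geq3$ is unknown. When $\Mab$ is at most the right-hand side of \eqref{new}, our results do not lower the condition $M>\Mab$ of \cite{CKRT} for approaching an unspecified flock. Singular potentials are not covered. Finally, recurrence provides no estimate of the control time. A bound uniform in $N$ would be a natural first step towards a mean-field version of Theorem \ref{thm1}.

\end{document}
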